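# Lifting the Lovász Hinge: The Limits of Convex Surrogates for Non-Monotonic Submodular Losses

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Lovász hinge is a convex surrogate for any non-negative submodular loss on $p$ binary predictions. For increasing losses, minimizing it gives at most twice the Bayes risk. We determine how much of this guarantee any convex surrogate can keep when the loss is not increasing and may depend on the ground truth. With at most $2p-2$ outputs, no finite ratio to the Bayes risk is possible. With polynomially many outputs and polynomially many oracle accesses per cutting plane, the best ratio is $\sqrt p$, up to a factor $O(\sqrt{\log p})$ in either direction. This barrier is due to oracle access: a second-order convex closure with $p(p+1)/2$ outputs has ratio $O(\log^4p)$. Finally, a loss built from Reed–Muller codes forces ratio $\Omega(\sqrt{\log p})$ on every convex surrogate of polynomial dimension. All of the lower bounds are unconditional.

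## 1 Introduction

When several predictions feed a single decision, their cost is naturally a set function of the mistakes. Yu and Blaschko [1] made learning with submodular set functions tractable by introducing the Lovász hinge. It has $p$ outputs, and a cutting plane costs $O(p)$ oracle accesses to the loss. The set function may depend on the ground truth, as it does for the Jaccard loss. It may also be non-monotonic, which [1] identifies as an advantage over margin and slack rescaling.

A surrogate is useful to the extent that its minimizers predict well. For an increasing loss, the Lovász hinge bounds the loss from above and equals twice the loss at sign vectors. Its population minimizers therefore have at most twice the Bayes risk. We ask what ratio can be achieved, by this or any other convex surrogate, on the whole class of losses that [1] covers.

Later analyses have concentrated on increasing losses. [2], [3] show that the Lovász hinge is inconsistent for every non-modular, label-independent increasing loss, and identify an abstention problem for which it is consistent. [4], [5] bound the dimension of exactly consistent surrogates, and [6] proves an exponential bound for the Jaccard loss, together with additive approximations in polynomial dimension. In combinatorial optimization, [7] obtains $\Theta(\sqrt{p/\log p})$ oracle bounds for submodular sparsest cut, and [8] obtains polylogarithmic flow-cut gaps when increasing submodular capacities act at single nodes. We know of no earlier bounds on the best Bayes risk ratio for general submodular losses.

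In this work, we prove the following bounds on that ratio.

| Surrogates allowed | Lower bound | Upper bound |
|---|---|---|
| At most $2p-2$ outputs | $\infty$ | none |
| Polynomially many outputs and oracle accesses | $\Omega(\sqrt{p/\log p})$ | $O(\sqrt{p\log p})$ |
| Polynomially many outputs | $\Omega(\sqrt{\log p})$ | $O(\log^4p)$ |

The lower bounds hold for every fixed polynomial and every decoding rule. The main technical step is a transport inequality for base polytopes, which allows metric rounding to be applied to an arbitrary submodular function.

Section 2 sets up the problem, and Section 3 treats surrogates with few outputs. Section 4 introduces the lifted Lovász hinge and proves that it is nearly optimal among oracle-efficient surrogates. Section 5 analyzes the pairwise closure, and Section 6 constructs the Reed–Muller loss.

## 2 Submodular Losses and Their Surrogates

Let $p\ge2$, $V=\{1,\dots,p\}$ and $\mathcal Y=\{-1,+1\}^p$. A *submodular loss* is a function
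$$\Delta(y,r)=l_y(\{i: r_i\ne y_i\}),\qquad y,r\in\mathcal Y,$$
where each $l_y:2^V\to\mathbb R_+$ is submodular and $l_y(\emptyset)=0$. For a distribution $q$ on labels we write $\Delta(q,r)=\sum_yq_y\Delta(y,r)$, and similarly for surrogates.

**Definition 1.** A *convex surrogate with $D$ outputs* consists of a non-empty convex set $U\subseteq\mathbb R^D$, convex functions $L(y,\cdot):U\to\mathbb R_+$, and a *link* that assigns to each $u\in U$ a possibly random prediction $\psi(u)\in\mathcal Y$. It has *ratio* $\alpha$ if, for every $q$ and every sequence with $L(q,u_j)\to\inf_UL(q,\cdot)$,
$$\limsup_j\ \mathbb E\,\Delta(q,\psi(u_j))\le\alpha\min_r\Delta(q,r).$$

Here $q$ is the conditional distribution of the label at one input. Our constructions have a stronger, pointwise property.

**Definition 2.** A surrogate is an *$\alpha$-faithful extension* if

1. for every $r\in\mathcal Y$ there is $u_r\in U$ with $L(y,u_r)=\Delta(y,r)$ for all $y$, and
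2. $\mathbb E\,\Delta(y,\psi(u))\le\alpha L(y,u)$ for all $y$ and $u$.

The first condition gives $\inf_UL(q,\cdot)\le\min_r\Delta(q,r)$, so an $\alpha$-faithful extension has ratio $\alpha$.

### 2.1 Set functions and base polytopes

For a submodular $l$ with $l(\emptyset)=0$, the base polytope and the Lovász extension are
$$B(l)=\{b\in\mathbb R^p: b(A)\le l(A)\ \forall A,\ b(V)=l(V)\},\qquad \hat l(x)=\max_{b\in B(l)}\langle b,x\rangle,$$
where $b(A)=\sum_{i\in A}b_i$. We use three standard facts [9].

- **(F1)** Any ordering that sorts $x$ decreasingly determines a greedy vertex that attains the maximum. This vertex is linear in $l$ and costs $p$ oracle accesses. For $x\in[0,1]^p$ we have $\hat l(x)=\int_0^1l(\{i:x_i>t\})\,dt$.
- **(F2)** Every edge of $B(l)$ is parallel to some $e_i-e_j$.
- **(F3)** If $l\ge0$, then $B(l)$ contains a non-negative vector.

### 2.2 Partial predictions

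With $\odot$ the coordinatewise product, define
$$h_y(x)=\hat l_y\big((\mathbf 1-y\odot x)/2\big),\qquad x\in[-1,1]^p.$$
This function is convex and non-negative, and equals $\Delta(y,\cdot)$ on $\mathcal Y$. On *partial predictions* $x\in\{-1,0,1\}^p$ it is half the abstain loss of [3].

For any real vector $x$, let $x^{[t]}_i=\operatorname{sign}(x_i)\mathbb 1[|x_i|>t]$. Then $x=\int_0^\infty x^{[t]}dt$, and an ordering that sorts $y\odot x$ also sorts every $y\odot x^{[t]}$. By (F1),
$$h_y(x)=\int_0^1h_y(x^{[t]})\,dt\qquad\text{for }x\in[-1,1]^p.\tag{1}$$

The *completion* of a random partial prediction $X$ is obtained by drawing independent copies $X^1,X^2,\dots$ and keeping the first non-zero entry in each coordinate.

**Lemma 1.** If $\Pr[X_i\ne0]\ge\rho>0$ for all $i$, then the completion $R$ satisfies, for every $y$,
$$\mathbb E\,\Delta(y,R)\le\frac{2(2+\ln p)}{\rho}\,\mathbb E\,h_y(X).$$

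*Proof.* For partial predictions $x,x'$, let $x\circ x'$ agree with $x$ where $x$ is non-zero and with $x'$ elsewhere. The vector $v=(2x+x')/3$ has $v^{[t]}=x\circ x'$ for $0<t<1/3$. Equation (1) and convexity give
$$h_y(x\circ x')\le3h_y(v)\le2h_y(x)+h_y(x').$$
Let $N$ be the number of copies needed to fill all coordinates. Since $R=X^1\circ(X^2\circ(\cdots\circ X^N))$, we have $\Delta(y,R)\le2\sum_{k\le N}h_y(X^k)$. Wald's identity finishes the proof, because
$$\mathbb EN\le\sum_{k\ge0}\min(1,pe^{-\rho k})\le1+\frac{1+\ln p}{\rho}.\qquad\square$$

## 3 Surrogates with Few Outputs

Margin rescaling, slack rescaling and the Lovász hinge, as formulated in [1], all have $p$ outputs. We show that no choice of link gives any of them a finite ratio. The tool is a version of the subspace argument of [4], [5].

**Lemma 2.** Suppose a surrogate with $D$ outputs has ratio $\alpha$, and let $q$ have support $Z$. There are vectors $g_y\in\mathbb R^D$ with $\sum_{y\in Z}q_yg_y=0$ and a distribution $\nu$ on $\mathcal Y$ such that
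$$\mathbb E_{r\sim\nu}\Delta(q',r)\le\alpha\min_r\Delta(q',r)$$
for every distribution $q'$ on $Z$ with $\sum_yq'_yg_y=0$.

*Proof.* Extend each $q_yL(y,\cdot)$ by $+\infty$ outside $U$. These proper convex functions have the same domain. The conjugate of their sum is therefore the infimal convolution of their conjugates, with the infimum attained [10, Theorem 16.4]. Evaluating at $0$ gives affine functions $a_y\le L(y,\cdot)$ such that $\sum_yq_ya_y$ is the constant $\inf_UL(q,\cdot)$. Let $g_y$ be the gradient of $a_y$.

Choose a minimizing sequence $u_j$ for $q$ along which the law of $\psi(u_j)$ converges, and call the limit $\nu$. The differences $L(y,u_j)-a_y(u_j)$ are non-negative and their $q$-average tends to zero, so each tends to zero. If $\sum_yq'_yg_y=0$, then $\sum_yq'_ya_y$ is a constant lower bound for $L(q',\cdot)$, and $L(q',u_j)$ converges to it. Thus $u_j$ is also a minimizing sequence for $q'$. $\square$

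**Proposition 1.** There is a $\{0,1\}$-valued submodular loss for which no convex surrogate with at most $2p-2$ outputs has a finite ratio.

*Proof.* We encode the classical unsatisfiable cycle of implications. Extend each $r\in\mathcal Y$ to indices in $\mathbb Z_{2p}$ by $r_{i+p}=-r_i$. Let $y^{(i)}$ be the label that equals $+1$ exactly at $i,\dots,i+p-1$, and set
$$\Delta(y^{(i)},r)=\mathbb 1[r_i=-1,\ r_{i+1}=+1].$$
This loss is incurred when coordinate $i$ is wrong and coordinate $i+1$ is right, with coordinates read modulo $p$. It is the cut function of one arc, and hence submodular. All other labels have zero loss.

Every $r$ incurs a loss on at least one of the $2p$ labels $y^{(i)}$. The prediction $y^{(i+1)}$ incurs a loss only on $y^{(i)}$.

Apply Lemma 2 with $q$ uniform on these labels. Then $\nu$ has positive expected loss on some label $y^*$. The polytope of distributions with $\sum_yq'_yg_y=0$ contains $q$, so it has a vertex $q'$ with $q'_{y^*}>0$. A vertex has at most $D+1\le2p-1$ non-zero entries. Hence $q'$ omits a label and has Bayes risk zero, while $\mathbb E_\nu\Delta(q',r)>0$. $\square$

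This example also explains why our links are randomized. In a faithful extension, the average of the points $u_{y^{(i)}}$ has surrogate loss at most $1/(2p)$ on every label. A deterministic link in Definition 2 would thus need $\alpha\ge2p$.

## 4 Lifted Lovász Hinge

### 4.1 Construction

The function $h_y$ can be small at a point that abstains on everything. To prevent this, we use several copies of its argument and require them to correlate with prescribed sign vectors. This builds the random sign perturbation of [7] into a single convex domain.

**Lemma 3.** Let $k=\lceil\log_2p\rceil$, $s=\lceil p/k\rceil$ and $\rho=1/\sqrt{3s}$. There is an explicit set $\Sigma\subseteq\mathcal Y$ of size $O(p^3)$ whose convex hull contains $[-\rho,\rho]^p$.

*Proof.* Split $V$ into at most $k$ blocks of size at most $s$. Let $\Xi$ be a sample space of size $O(s^2)$ for $s$ four-wise independent uniform signs [11]. For each $\xi\in\Xi$, put into $\Sigma$ every vector that equals $\xi$ or $-\xi$ on each block, truncating $\xi$ where necessary. Then $|\Sigma|\le2^k|\Xi|=O(p^3)$.

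Fix $w\in\mathbb R^p$ and a block $J$. The variable $S=\langle\xi,w_J\rangle$ has $\mathbb ES^2=\|w_J\|_2^2$ and $\mathbb ES^4\le3\|w_J\|_2^4$. Hölder's inequality gives $\mathbb E|S|\ge\|w_J\|_2/\sqrt3\ge\rho\|w_J\|_1$. Summing over blocks, $\max_{\sigma\in\Sigma}\langle\sigma,w\rangle\ge\rho\|w\|_1$. This is the claimed inclusion, written with support functions. $\square$

**Definition 3.** The *lifted Lovász hinge* has outputs $u=(t_\sigma,x^\sigma)_{\sigma\in\Sigma}$ in the polytope
$$\|x^\sigma\|_\infty\le t_\sigma,\qquad\sum_\sigma t_\sigma=1,\qquad\sum_\sigma\sigma_ix_i^\sigma\ge\rho\quad(i\in V),$$
and its value is
$$L(y,u)=\sum_\sigma\hat l_y\big((t_\sigma\mathbf 1-y\odot x^\sigma)/2\big).$$

**Proposition 2.** For every submodular loss, the lifted Lovász hinge is an $O(\sqrt{p\log p})$-faithful extension, with a link that does not depend on the loss. It has $O(p^4)$ outputs, and a cutting plane costs $O(p^4)$ oracle accesses.

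*Proof.* Convexity, non-negativity and the counts follow from (F1). Given $r\in\mathcal Y$, Lemma 3 provides a probability vector $t$ with $\sum_\sigma t_\sigma\sigma=\rho r$. Setting $x^\sigma=t_\sigma r$ gives a feasible point at which $L(y,\cdot)=\Delta(y,r)$.

Given $u$, draw $\sigma$ with probability $t_\sigma$, draw $\tau$ uniformly from $(0,1)$, and let $X=(x^\sigma/t_\sigma)^{[\tau]}$. Equation (1) gives $\mathbb Eh_y(X)=L(y,u)$. Moreover, $\Pr[X_i\ne0]=\sum_\sigma|x_i^\sigma|\ge\rho$. Let $\psi(u)$ be the completion of $X$. Lemma 1 gives $\alpha=2(2+\ln p)\sqrt{3s}$. $\square$

### 4.2 Complexity of cutting-plane computation

We next show that no oracle-efficient construction does substantially better.

**Definition 4.** A *$(D,Q)$-operator* assigns to every submodular loss a convex surrogate on a fixed set $U\subseteq\mathbb R^D$, by means of two algorithms. The first is deterministic. Given $y$ and $u$ in the relative interior $\operatorname{ri}U$, it returns an affine minorant of $L(y,\cdot)$ that is exact at $u$. The second samples $\psi(u)$. Each accesses $\Delta$ only through at most $Q\ge1$ evaluations.

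No bound is placed on running time, precision or the Lipschitz constant.

**Proposition 3.** If a $(D,Q)$-operator has ratio $\alpha$ for every submodular loss, then
$$\alpha\ge\sqrt{\frac{\lfloor p/2\rfloor}{8\ln(4(D+3)Q)}}.$$

*Proof.* We first build two losses that are hard to distinguish, adapting the hidden-set functions of [7]. Put
$$n=\lfloor p/2\rfloor,\qquad\eta=\frac1{4(D+3)Q},\qquad\kappa=\sqrt{2n\ln(1/\eta)}.$$
Group the first $2n$ coordinates into consecutive pairs, and let the losses ignore any remaining coordinate. Let $q$ be uniform on $y^1=(+1,+1,\dots)$ and $y^2=(+1,-1,+1,-1,\dots)$. All other labels have zero loss.

Let $l_{y^2}(A)$ count the pairs split by $A$, which is a cut function. The loss $\Delta_0$ uses
$$l_{y^1}(A)=l_0(A)=n-\big||A|-n\big|.$$
If $A$ is the mistake set of $r$ for $y^1$, then at least $\big||A|-n\big|$ pairs receive equal predictions, and each such pair costs one for $y^2$. Hence $\Delta_0(q,r)\ge n/2$ for all $r$.

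Let $T$ contain one independent uniform element of each pair. The loss $\Delta_T$ replaces $l_0$ by
$$l_T(A)=\min\{l_0(A),\ \kappa+|A\triangle T|\}.$$
This function is non-negative and vanishes at $\emptyset$. It is submodular because
$$l_T(A)+|A|=\min\big\{2n,\ 2|A\setminus T|+\min(2|A\cap T|,\,n+\kappa)\big\}$$
is a truncation of an increasing submodular function. Predicting $-1$ exactly on $T$ shows that $\min_r\Delta_T(q,r)\le\kappa/2$. For fixed $A$, the variable $|A\triangle T|-n$ is a sum of at most $n$ independent signs. Hoeffding's inequality gives
$$\Pr_T[l_T(A)\ne l_0(A)]\le\eta.\tag{2}$$

We then show that the two losses share a minimizing sequence. Let $G_0$ and $G_T$ be their surrogate risks at $q$, and let $G^*=\inf_UG_0$. By convexity, infima over $U$ and over $\operatorname{ri}U$ agree. Choose $u_j\in\operatorname{ri}U$ with $G_0(u_j)\to G^*$, and increasing non-empty compact convex sets $K_j$ with union $\operatorname{ri}U$.

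For $v\in K_j$, let $a_v$ be the average of the two cutting planes returned at $v$ under $\Delta_0$. The compact convex sets
$$\{u\in K_j:a_v(u)\le G^*-1/j\},\qquad v\in K_j,$$
have empty intersection, since the set indexed by $v$ omits $v$. By Helly's theorem, at most $D+1$ of them already have empty intersection. The maximum of the corresponding planes exceeds $G^*-1/j$ throughout $K_j$.

Under $\Delta_0$, compute these planes and the plane at $u_j$, sample $r=\psi(u_j)$, and evaluate $\Delta_0(y^1,r)$. This takes at most $2(D+3)Q$ evaluations, all chosen independently of $T$. By (2), with probability at least $1/2$ none of them changes under $\Delta_T$. So there is a choice $T=T_j$ for which this holds with probability at least $1/2$ over the link's randomness. For that choice, with $\psi_T$ the link for $\Delta_T$,
$$G_T(u_j)=G_0(u_j),\qquad G_T>G^*-1/j\ \text{ on }K_j,\qquad\mathbb E\,\Delta_T(q,\psi_T(u_j))\ge n/4.$$
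Some $T$ occurs for infinitely many $j$. For it, $\inf_UG_T\ge G^*$, so the corresponding $u_j$ form a minimizing sequence. Therefore $\alpha\kappa/2\ge n/4$. $\square$

## 5 Pairwise Closure

The Lovász extension is the least expected loss among distributions with given first moments. We now prescribe second moments as well.

**Definition 5.** Let $\phi(r)=\big((r_i)_i,(r_ir_j)_{i<j}\big)$ and $U=\operatorname{conv}\phi(\mathcal Y)\subseteq\mathbb R^{p(p+1)/2}$. The *pairwise closure* is
$$L(y,u)=\min\{\mathbb E_{r\sim\mu}\Delta(y,r):\mathbb E_{r\sim\mu}\phi(r)=u\},$$
where $\mu$ ranges over distributions on $\mathcal Y$.

This function is convex in $u$, and $L(y,\phi(r))=\Delta(y,r)$. The difficulty is that the optimal $\mu$ depends on $y$, while the link sees only $u$. We must therefore control a submodular function through pairwise information alone.

### 5.1 Transport in the base polytope

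Fix a submodular $l$ with $l(\emptyset)=0$, and a random set $A\subseteq V$. Put
$$x_i=\Pr[i\in A],\qquad d(i,j)=\Pr\big[|A\cap\{i,j\}|=1\big],$$
and define the *gap* of a base $b\in B(l)$ as
$$\gamma(b)=\mathbb E\,l(A)-\langle b,x\rangle\ge0.$$
We will show that two bases with small gaps are close in transport distance. For a face $F$ of $B(l)$, let $F^w$ be the face of $F$ on which $\langle w,\cdot\rangle$ is largest.

**Lemma 4.** For $b\in F$ and $w\in\mathbb Z^p$, there is $b^+\in F^w$ such that
$$b^+-b=\sum_{i,j}\theta_{ij}(e_i-e_j),\qquad\theta_{ij}\ge0,\qquad\sum_{i,j}\theta_{ij}\le\langle w,b^+-b\rangle.$$
Here $\theta_{ij}>0$ only if $w_i>w_j$ and $e_i-e_j$ is parallel to an edge of $F$.

*Proof.* From any vertex of $F$ there is a path of edges to $F^w$ along which $\langle w,\cdot\rangle$ strictly increases. By (F2), each step is a positive multiple of some $e_i-e_j$, and $w_i-w_j\ge1$ by integrality. For general $b$, take a convex combination of such paths. $\square$

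Let $A_1,A_2,\dots$ be independent copies of $A$. Let $P_m$ be the partition of $V$ generated by $A_1,\dots,A_m$, and write $\|c\|_P=\sum_{S\in P}|c(S)|$. The next lemma was suggested by Razborov's theorem that submodular complexity measures on $m$ Boolean variables are $O(m)$ [12]. His setting bounds the values of the generating sets and of their complements. Here nothing is assumed about the complements.

**Lemma 5.** For all $b,b'\in B(l)$ and $m\ge1$,
$$\mathbb E\|b-b'\|_{P_m}\le6m\big(\gamma(b)+\gamma(b')\big).$$

*Proof.* Let $w_i=\lfloor mx_i+\tau\rfloor$, where $\tau$ is uniform on $[0,1)$ and independent of the sets. Define nested faces
$$F_0=B(l)^w,\qquad F_t=F_{t-1}^{\mathbf 1_{A_t}}\quad(1\le t\le m).$$
Using Lemma 4, move $b$ successively to $b_0\in F_0,\dots,b_m\in F_m$. Let $\kappa_t$ be the total weight $\sum\theta_{ij}$ of the move that ends at $b_t$.

We first bound the initial move. An ordering that sorts $x$ also sorts $w$, and $\mathbb Ew=mx$. By (F1) and Jensen's inequality,
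$$\mathbb E\kappa_0\le\mathbb E\big[\hat l(w)-\langle b,w\rangle\big]=m\big(\hat l(x)-\langle b,x\rangle\big)\le m\gamma(b).$$
Since $w_i>w_j$ implies $x_i>x_j$, we also have $\gamma(b_0)\le\gamma(b)$.

We then bound the later moves. Their directions $e_i-e_j$ are parallel to $F_0$. Thus $w_i=w_j$, which gives $|x_i-x_j|<1/m$, and hence
$$\gamma(b_t)\le\gamma(b_{t-1})+\kappa_t/m.$$
Lemma 4 also gives $\kappa_t\le l(A_t)-b_{t-1}(A_t)$. As $A_t$ is independent of $b_{t-1}$, it follows that $\mathbb E\kappa_t\le\mathbb E\gamma(b_{t-1})$. By induction, $\mathbb E\kappa_t\le(1+1/m)^{t-1}\gamma(b)$. Summing,
$$\mathbb E\|b-b_m\|_1\le2\sum_{t=0}^m\mathbb E\kappa_t\le2m(1+1/m)^m\gamma(b)\le6m\gamma(b).$$

The same faces carry $b'$ to some $b'_m\in F_m$, with the corresponding bound. Each $\langle\mathbf 1_{A_t},\cdot\rangle$ is constant on $F_m$, so every edge direction $e_i-e_j$ of $F_m$ has $i$ and $j$ in the same cell of $P_m$. The vector $b_m-b'_m$ lies in the span of these directions. Therefore $\|b_m-b'_m\|_{P_m}=0$, and the triangle inequality completes the proof. $\square$

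We now sum over scales, as in the quadtree estimate for transport distance [13]. Set
$$\eta=\frac1{4p},\qquad\Lambda=\ln(2p^2),\qquad K=\lceil\log_2(\Lambda/\eta)\rceil,\qquad C=8\Lambda(K+1)=O(\log^2p).$$

**Lemma 6 (Transport inequality).** If $|z_i-z_j|\le(d(i,j)-\eta)_+$ for all $i,j$, then for all $b,b'\in B(l)$,
$$\langle b-b',z\rangle\le C\big(\gamma(b)+\gamma(b')\big).$$

*Proof.* A pair with $d(i,j)>0$ remains unseparated after $\lceil\Lambda/d(i,j)\rceil$ samples with probability at most $e^{-\Lambda}$. So the following event $\mathcal E$ has probability at least $3/4$: for every $m$, any two elements in one cell of $P_m$ satisfy $d(i,j)<\Lambda/m$.

For $0\le k\le K$, let $z^k_i$ be the minimum of $z$ over the cell of $P_{2^k}$ containing $i$. Let $z^{-1}$ be the constant vector with value $\min_iz_i$. On $\mathcal E$ we have $z^K=z$. Also, $z^k-z^{k-1}$ is constant on the cells of $P_{2^k}$, with entries in $[0,2\Lambda2^{-k}]$. The entries of $b-b'$ sum to zero, so we may center each increment. On $\mathcal E$ this gives
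$$\langle b-b',z\rangle\le\Lambda\sum_{k=0}^K2^{-k}\|b-b'\|_{P_{2^k}}.$$
The left side is deterministic. The right side is non-negative, and by Lemma 5 its expectation is at most $6\Lambda(K+1)(\gamma(b)+\gamma(b'))$. Dividing by $\Pr[\mathcal E]\ge3/4$ proves the claim. $\square$

### 5.2 The link

Following [8], we round through embeddings into the line. We use Bourgain's theorem in the following form [14], [15, Section 15.7]. There is an absolute $c_0>0$ such that every pseudometric $d'$ on $N\ge2$ points admits a random 1-Lipschitz real function $f$ with
$$\mathbb E|f(a)-f(a')|\ge c_0\,d'(a,a')/\ln N\qquad\text{for all }a,a'.$$

**Proposition 4.** For every submodular loss, the pairwise closure is an $O(\log^4p)$-faithful extension, with a link that does not depend on the loss.

*Proof.* We first construct the link. Let $\bar r_i$ and $M_{ij}$ be the first and second moments specified by $u$, with $M_{ii}=1$. On the $2p$ points $(i,\varepsilon)\in V\times\{\pm1\}$, define
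$$d_u\big((i,\varepsilon),(j,\varepsilon')\big)=(1-\varepsilon\varepsilon'M_{ij})/2.$$
This equals $\Pr[\varepsilon r_i\ne\varepsilon'r_j]$ under every distribution with moments $u$, so it is a pseudometric. Let $d'$ be the shortest-path pseudometric for the edge lengths $(d_u-\eta)_+$. A simple path has fewer than $2p$ edges, so $d'((i,+1),(i,-1))\ge1-2p\eta=1/2$.

Draw $f$ from Bourgain's theorem for $d'$, and an independent uniform sign $\xi$. Put $z_i=\xi\,(f(i,+1)-f(i,-1))/2$. Then
$$|z_i|\le\tfrac12,\qquad\mathbb E|z_i|\ge\rho:=\frac{c_0}{4\ln(2p)}.$$
Since $d_u$ is unchanged when both signs are reversed, we also have
$$|\varepsilon z_i-\varepsilon'z_j|\le\big(d_u((i,\varepsilon),(j,\varepsilon'))-\eta\big)_+.\tag{3}$$

Let $v=\bar r+z/C$, and let $X=v^{[\tau]}$ with $\tau$ uniform on $(0,1/(2C))$. For each $i$ and $f$, at least one value of $\xi$ gives $|v_i|\ge|z_i|/C$. Hence
$$\Pr[X_i\ne0]=\mathbb E\min(1,2C|v_i|)\ge\mathbb E|z_i|\ge\rho.$$
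The link returns the completion of $X$.

We then bound its loss. Fix $y$, let $\mu$ attain $L(y,u)$, and let $A$ be the mistake set of $r\sim\mu$. In the notation of Section 5.1,
$$x=(\mathbf 1-y\odot\bar r)/2,\qquad d(i,j)=d_u\big((i,y_i),(j,y_j)\big).$$
By (F3), choose $b^0\in B(l_y)$ with $b^0\ge0$, and put $l(S)=l_y(S)-b^0(S)$. Then $l\ge0$ and $l(V)=0$, so $0\in B(l)$. Consequently $\hat l$ is non-negative on $\mathbb R^p$, and is unchanged when a multiple of $\mathbf 1$ is added to its argument. With $\beta=\mathbb E\,l(A)$, we have $L(y,u)=\beta+\langle b^0,x\rangle$.

By (3), the vector $z'=-y\odot z/2$ satisfies the hypothesis of Lemma 6. Taking $b'=0$ there gives $\langle b,z'\rangle\le C(2\beta-\langle b,x\rangle)$ for every $b\in B(l)$. Rearranging and maximizing over $b$,
$$\hat l(-y\odot v/2)=\hat l(x+z'/C)\le2\beta.$$
As in (1), the left side equals $\int_0^\infty\hat l(-y\odot v^{[t]}/2)\,dt$. The integrand is non-negative, so
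$$\mathbb E\,\hat l\big((\mathbf 1-y\odot X)/2\big)\le4C\beta.$$

It remains to treat the modular part. If $X_i\ne y_i$, then $y_iv_i\le1/(2C)$. This gives $y_i\bar r_i\le1/C\le1/2$, and so $x_i\ge1/4$. Thus
$$\big\langle b^0,(\mathbf 1-y\odot X)/2\big\rangle\le4\langle b^0,x\rangle.$$
Adding the two parts gives $\mathbb Eh_y(X)\le4C\,L(y,u)$. Lemma 1 now yields $\alpha=8C(2+\ln p)/\rho=O(\log^4p)$. $\square$

**Corollary 1.** A deterministic algorithm for cutting planes of the pairwise closure needs $\exp(\Omega(p/\log^8p))$ oracle accesses in the worst case.

*Proof.* Together with the link above, such an algorithm is an operator with $D=p(p+1)/2$ and ratio $O(\log^4p)$. Apply Proposition 3. $\square$

## 6 Reed–Muller Loss

In this section, we show that polynomial dimension does not permit a constant ratio. The surrogate and its link may depend on the loss in any way.

Let $n\ge3$ be odd, $N=2^n$ and $n'=(n-1)/2$. Identify subsets of $\mathbb F_2^n$ with their indicator vectors in $\mathbb F_2^N$. Let $R_k$ be the Reed–Muller code of polynomial functions of degree at most $k$. We use the standard facts that $\dim R_k=\sum_{j\le k}\binom nj$ and that, for $k<n$, all its words have even weight and $R_k^\perp$ has minimum distance $2^{k+1}$ [16, Chapter 13].

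Let $\operatorname{rk}(A)$ be the dimension of the restriction of $R_{n'}$ to $A$, and define
$$\lambda(A)=\operatorname{rk}(A)+\operatorname{rk}(A^c)-N/2.$$
As a matroid connectivity function, $\lambda$ is symmetric and submodular, with $\lambda(\emptyset)=0$ and $0\le\lambda\le N/2$. Chekuri, Ueltzen and Vondrák [17, Theorem 2.12] use a connectivity function that is small on hyperplanes to limit what pairwise independence achieves in submodular maximization. The next lemma is a construction of that kind, and we claim no novelty for it. Our contribution is to convert it into a dimension bound.

**Lemma 7.** (i) If $A\in R_k$ and $k\le n'$, then $\lambda(A)\le kN/\sqrt n$. (ii) The mean of $\lambda$ over the sets of either parity is at least $N/4$.

*Proof.* (i) Let $W_A$ be the subspace of $R_{n'}$ supported on $A$. By rank–nullity, $\lambda(A)=N/2-\dim(W_A\oplus W_{A^c})$. Every $f\in R_{n'-k}$ lies in this sum, since $f=f\mathbf 1_A+f\mathbf 1_{A^c}$. Hence $\lambda(A)\le k\binom n{n'}\le kN/\sqrt n$.

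(ii) Let $S$ consist of the points of weight at most $n'$. A non-zero polynomial in $R_{n'}$ is non-zero at the indicator of any inclusion-minimal monomial that it contains. Thus $\operatorname{rk}(S)=N/2$. The set $S^c$ is a translate of $S$, so $\lambda(S)=N/2$. Non-negativity, symmetry and submodularity give
$$\lambda(A\triangle A')\le\lambda(A\cup A')+\lambda(A\cap A')\le\lambda(A)+\lambda(A').$$
In particular, $\lambda(A)+\lambda(A\triangle S)\ge N/2$. Since $|S|$ is even, we may average this over either parity class. $\square$

Let $H\subset\mathbb F_2^N$ be the even-weight subspace, and suppose $p\ge(n+1)N$. Our labels are the pairs $(a,\pi)$, where $a\in H$ and $\pi$ permutes the $N$ coordinates. Identifying signs with bits, the first $N$ bits of a label hold $a$, the next $nN$ encode $\pi$, and any others are fixed. Only the first $N$ bits $r$ of a prediction matter, and we set
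$$\Delta((a,\pi),r)=\lambda(\pi(a+r))/N.\tag{4}$$
All other labels have zero loss. This is a submodular loss with values in $[0,1/2]$.

Fix $1\le k\le n'$, and put $\delta=k/\sqrt n$ and $t=2^k-1$. Let $q$ be uniform on the pairs $(a,\pi)$. For $r\in H$, let $q_r$ be the law of $(r+\pi^{-1}(c),\pi)$, with $\pi$ and $c\in R_k$ independent and uniform. The average of the $q_r$ is $q$. By Lemma 7,
$$\Delta(q,r)\ge\tfrac14\ \text{ for every prediction }r,\qquad\Delta(y,r)\le\delta\ \text{ for }y\in\operatorname{supp}q_r.\tag{5}$$

As in statistical query bounds for planted problems [18], a single function of the label barely distinguishes a typical $q_r$ from $q$.

**Lemma 8.** Let $\epsilon=1/\binom{N/2}{t}$. For every real function $w$ of the label and uniform $r\in H$,
$$\mathbb E_r\big(\mathbb E_{q_r}w-\mathbb E_qw\big)^2\le\epsilon\,\mathbb E_qw^2.$$

*Proof.* Represent each non-trivial character of $H$ once as $\chi_S(a)=(-1)^{|S\cap a|}$ with $1\le|S|\le N/2$. We claim that $\Pr_\pi[\pi(S)\in R_k^\perp]\le\epsilon$.

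Let $j=|S|$. The minimum distance of $R_k^\perp$ exceeds $2t$, so the probability is zero if $j\le2t$. Otherwise, generate a uniform $j$-set by adding $t$ points to a uniform $(j-t)$-set. Any two completions are within distance $2t$, so at most one lies in $R_k^\perp$. There are at least $\binom{N/2}t$ completions, which proves the claim.

Let $\widehat w_\pi(S)$ be the Fourier coefficients of $w(\cdot,\pi)$ on $H$. Averaging over $c\in R_k$ gives
$$\mathbb E_{q_r}w-\mathbb E_qw=\sum_S\chi_S(r)\,\mathbb E_\pi\big[\mathbb 1[\pi(S)\in R_k^\perp]\,\widehat w_\pi(S)\big].$$
By Parseval's identity and Cauchy–Schwarz, its mean square is at most $\epsilon\sum_S\mathbb E_\pi\widehat w_\pi(S)^2\le\epsilon\,\mathbb E_qw^2$. $\square$

**Proposition 5.** Let $k=\lceil\log_2(3+6\log_N(D+1))\rceil$. If a convex surrogate with $D$ outputs has ratio $\alpha$ for the loss (4), then
$$\alpha\ge\frac{\sqrt n}{20k}.$$

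*Proof.* The Bayes risk at $q$ is positive, so $\alpha\ge1$, and we may assume $\delta=k/\sqrt n\le1/20$. Then $n\ge400$, $k\le n'$, $2t\le\sqrt N$ and $4n^{3/2}\le N$. The choice of $k$ gives $t\ge2+6\log_N(D+1)$. Therefore
$$\epsilon\le\Big(\frac{2t}N\Big)^t\le N^{-t/2}\le\frac1{N(D+1)^3}\le\frac{\delta^3}{4(D+1)^3}.\tag{6}$$

Apply Lemma 2 at $q$. Let $W$ be the space of functions on $\operatorname{supp}q$ spanned by the $D$ coordinates of $y\mapsto g_y$ and by
$$y\mapsto\mathbb E_{r\sim\nu}\big[\Delta(y,r)-\Delta(q,r)\big].$$
Let $\mathcal Q$ be the set of distributions on $\operatorname{supp}q$ under which every member of $W$ has mean zero. It contains $q$. For $q'\in\mathcal Q$, Equation (5) and Lemma 2 give
$$\tfrac14\le\mathbb E_\nu\Delta(q,r)=\mathbb E_\nu\Delta(q',r)\le\alpha\min_r\Delta(q',r).$$
It thus suffices to find $q'\in\mathcal Q$ and $r\in H$ with $\Delta(q',r)\le5\delta$.

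Suppose there are none. By linear programming duality, for each $r\in H$ there is $f_r\in W$ such that $\Delta(y,r)+f_r(y)>5\delta$ for all $y\in\operatorname{supp}q$. In particular $f_r\ge-1$ everywhere, and by (5), $f_r\ge4\delta$ on $\operatorname{supp}q_r$. Since $\mathbb E_qf_r=0$, we have $\mathbb E_q|f_r|\le2$.

Equip $W$ with the $L_1(q)$ norm. By Auerbach's lemma, it has a basis of unit vectors $w_1,\dots,w_J$, with $J\le D+1$, in which the coefficients of any vector are bounded in absolute value by its norm. Let $\Gamma$ be the set of labels at which $|w_j|\le(D+1)/\delta$ for all $j$. Markov's inequality gives $q(\Gamma^c)\le\delta$. Moreover,
$$\mathbb E_q(w_j\mathbb 1_\Gamma)^2\le\frac{D+1}\delta,\qquad\mathbb E_q[f_r\mathbb 1_\Gamma]=-\mathbb E_q[f_r\mathbb 1_{\Gamma^c}]\le\delta.$$
Expanding $f_r$ in this basis,
$$4\delta\,q_r(\Gamma)\le\mathbb E_{q_r}[f_r\mathbb 1_\Gamma]\le\delta+2\sum_j\big|\mathbb E_{q_r}[w_j\mathbb 1_\Gamma]-\mathbb E_q[w_j\mathbb 1_\Gamma]\big|.$$
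Averaging over $r\in H$, and using Lemma 8 and (6), we obtain
$$4\delta(1-\delta)\le\delta+2(D+1)\sqrt{\epsilon(D+1)/\delta}\le2\delta.$$
This contradicts $\delta\le1/20$. $\square$

**Corollary 2.** For every sufficiently large $p$ there is a submodular loss such that, for each fixed $c$, every convex surrogate with at most $p^c$ outputs has ratio $\Omega(\sqrt{\log p})$. The implied constant depends only on $c$.

*Proof.* Take the largest odd $n$ with $(n+1)2^n\le p$. Then $n=\Theta(\log p)$, and $k$ in Proposition 5 is bounded in terms of $c$. $\square$

## 7 Discussion & Conclusion

We have determined, up to logarithmic factors, how far the Lovász hinge can be improved on the full class of submodular losses. It is a convex extension for all of them, but neither it nor any other surrogate with $p$ outputs has a finite worst-case ratio to the Bayes risk. Lifting restores a finite ratio. The best ratio is about $\sqrt p$ when cutting planes use polynomially many oracle accesses, and $(\log p)^{\Theta(1)}$ when only the number of outputs is polynomially bounded. For increasing losses, ratio two is available in all three regimes.

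These are worst-case statements. The hard losses are non-monotonic and depend on the ground truth, so the lower bounds do not apply to the Jaccard loss. The lifted hinge has $O(p^4)$ outputs and is not proposed as a practical method.

Two quantitative gaps remain open. Propositions 2 and 3 differ by a factor $O(\log p)$, and the exponent of the logarithm in polynomial dimension is only shown to lie between $1/2$ and $4$. We also do not know whether $o(p^2)$ outputs can give a finite ratio.
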